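\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\id}{\operatorname{I}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Alin}{\mathcal A_{\mathrm{lin}}}
\newcommand{\one}{\mathbf 1}

\title[Estimating a Markov chain from a few forbidden transitions]{Estimating a Markov chain observed at random times from a few forbidden transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Markov chain on $N$ states is observed after iid gaps that are not recorded. The estimator of Barsotti, de Castro, Espinasse and Rochet needs at least $N-1$ zeros of the transition matrix $P$, at known positions. We show that this number can be replaced by one that depends only on the dimension of the set of possible gap laws. If $P$ has $z\le N/3$ known zeros, one of them on the diagonal, and this set has $z$-dimensional Hausdorff measure zero, then almost every $P$ is identified together with the gap law. The threshold is sharp, and for $z\le N/6$ the positions of the zeros need not be known. For countable unions of smooth families of gap laws we build an asymptotically Gaussian and efficient estimator. For unrestricted gap laws, we give a closed-form estimator with optimal weighting under the original identifiability condition alone.
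\end{abstract}

\maketitle

\section{Introduction}

Sequential data are often recorded less regularly than they are produced, and the number of steps between two records may itself be lost. Barsotti, de Castro, Espinasse and Rochet \cite{BCER} modeled this situation for Markov chains and showed that forbidden transitions can make up for the missing times. We study how many of them are needed.

\subsection{Problem}
A chain with $N$ states and transition matrix $P$ is observed after iid gaps with law $\mu$. The observations form a Markov chain with transition matrix $Q=\sum_l\mu(l)P^l$. The main theorem of \cite{BCER} gives an asymptotically Gaussian estimator of $P$, provided that no other matrix with the prescribed zeros and unit row sums commutes with $Q$. This hypothesis fails with fewer than $N-1$ prescribed zeros, however simple $\mu$ may be.\\

\noindent{\bf Problem}: {\it Can $P$ be estimated at the parametric rate from a number of zeros that does not grow with $N$? Must their positions be known?}\\

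\noindent With so few zeros, some restriction on $\mu$ is unavoidable (Proposition \ref{sharp}). We measure this restriction by a dimension, which lets the user keep infinitely many competing models for the gaps.

\subsection{Main result}
Informally, we prove the following. {\it Suppose that the gap law belongs to a countable union of smooth families, each with fewer than $z$ parameters. Then $z$ zeros of $P$, one of them on the diagonal, suffice to estimate almost every $P$ efficiently at rate $\sqrt n$. This holds for $N\ge3z$ if the positions of the zeros are known and for $N\ge6z$ if they are not. It can fail for a family with $z$ parameters.}

For instance, two zeros suffice when the gaps are Poisson, geometric or binomial, even if neither the type nor the parameters are known. These are the three types simulated in \cite{BCER}. Likewise, $z$ zeros suffice when the gaps take at most $z$ values, with unknown locations and weights.

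We also strengthen the theorem of \cite{BCER} under its own hypotheses. Its authors observe that their estimator is not optimal, and that estimating the best weights requires regularity conditions which are hard to check. Theorem \ref{free} removes these conditions.

The closest works rely on commutation. Barsotti, Philippe and Rochet \cite{BPR} allow affine constraints on $P$ and test a given gap law, starting from the estimator of \cite{BCER}. De Castro, Espinasse and Rochet \cite{CER} select the support of a symmetric matrix, and point out that commutation requires at least $N-1$ forbidden entries. Sparse matrices with given eigenvectors, or commuting with an estimated filter, are sought in \cite{SMMR,SBSMM}. The gaps are observed in \cite{AP}. For continuous-time linear systems sampled at a known interval, Phillips \cite{Phi} and Blevins \cite{Ble} give rank conditions under which about $N/2$ linear restrictions remove aliasing.

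The principle that $z$ generic equations exclude a set of dimension less than $z$ is classical, see \cite{SYC,Son}. Zeros of a matrix are not generic equations, and our main task is to prove that they are independent enough (Lemma \ref{onto}). The estimators use standard devices: Le Cam's one-step correction \cite{vdV}, optimal weighting of moment conditions \cite{Cha} and ridge regularization of the weights \cite{CF}.

\subsection{Paper organization}
Section \ref{sec:prob} sets up the model and states the identifiability threshold. Section \ref{sec:est} defines the estimators and gives their limit laws. Section \ref{sec:ex} treats three examples. All proofs are in the Appendix.

\section{The problem}\label{sec:prob}

Let $X$ be an irreducible aperiodic chain on $\mathcal E=\{1,\dots,N\}$, $N\ge3$, with transition matrix $P$ and invariant law $\pi$. We observe $Y_k=X_{T_k}$ for $k=1,\dots,n$. The gaps $T_k-T_{k-1}$ are iid, independent of $X$, with law $\mu\ne\delta_0$ on $\mathbb N=\{0,1,\dots\}$. For $\nu\in\ell^1(\mathbb N)$, put $G_\nu(x)=\sum_l\nu(l)x^l$. Then $Y$ is an irreducible aperiodic chain with invariant law $\pi$ and transition matrix
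\[ Q=G_\mu(P). \]
Let $F\subset\mathcal E^2$ be a set of forbidden transitions and $S$ its complement. As in \cite{BCER}, let
\[ \mathcal A(S)=\{A\in\mathbb R^{N\times N}: A\one=\one,\ \supp(A)\subseteq S\}, \]
with direction $\Alin(S)$. We write $\mathcal P(F)$ for the set of stochastic matrices whose zero set is exactly $F$. ``Almost every'' refers to Lebesgue measure on $\mathcal A(S)$.

The hypothesis of \cite[Theorem 3.2]{BCER} is
\begin{equation}\label{com} \mathcal A(S)\cap\Com(Q)=\{P\}, \end{equation}
where $\Com(Q)$ is the commutant of $Q$. The commutant has dimension at least $N$ and preserves the line $\mathbb R\one$. Its elements with zero row sums therefore form a space of dimension at least $N-1$, and \eqref{com} forces $|F|\ge N-1$.

To go below this bound, we fix an integer $z\ge1$ and a family $\mathcal F$ of candidate zero sets satisfying
\begin{itemize}
\item[(Z)] $F\in\mathcal F$, and every $F'\in\mathcal F$ meets the diagonal and satisfies $|F'|\ge z$ and $3|F\cup F'|\le N$.
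\end{itemize}
Two choices are of main interest. If the zeros are known, take $\mathcal F=\{F\}$ with $z=|F|\le N/3$. If they are unknown, take all sets that meet the diagonal and have between $z$ and $N/6$ elements. The diagonal zero excludes the lazy versions $t\id+(1-t)P$ of $P$.

We denote by $\mathcal H^z$ the $z$-dimensional Hausdorff measure. For gap laws it is computed with the $\ell^1$ distance.

\begin{theorem}\label{ident}
Assume {\rm(Z)}, and let $\mathcal M$ be a set of laws on $\mathbb N$ with $\mathcal H^z(\mathcal M)=0$. For every $\mu\neq\delta_0$ and almost every $P\in\mathcal P(F)$, the following holds. If $A$ is a stochastic matrix vanishing on some $F'\in\mathcal F$, if $\nu\in\mathcal M$ and if $G_\nu(A)=G_\mu(P)$, then $A=P$ and $\nu=\mu$.
\end{theorem}

The theorem covers every set $\mathcal M$ of Hausdorff dimension less than $z$, and every arrangement of the zeros allowed by (Z). The exceptional set may depend on $\mu$. The hypothesis on $\mathcal M$ cannot be weakened to $\mathcal H^z(\mathcal M)<\infty$, even if the zeros are known.

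\begin{proposition}\label{sharp}
Let $F$ meet the diagonal, with $z=|F|\le N/3$, and let $\mu$ charge each of $0,\dots,N-1$. There exist a $z$-dimensional ball $\mathcal M$ of laws, lying in an affine subspace of $\ell^1(\mathbb N)$, and a nonempty open subset of $\mathcal P(F)$ with the following property. Every $P$ in this subset satisfies $G_\mu(P)=G_\nu(A)$ for some $\nu\in\mathcal M$ and some $A\in\mathcal P(F)$ different from $P$.
\end{proposition}

\section{Construction of the estimators}\label{sec:est}

Lower-case letters denote vectorized matrices, as in $p=\vect(P)$. Fix $p_0\in\vect\mathcal A(S)$ and a matrix $\Phi$ whose columns form a basis of $\vect\Alin(S)$. Let $P_\beta$ be the matrix with vectorization $p_0+\Phi\beta$. Let $\hat\pi$ and $\hat Q$ be the empirical state and transition frequencies of $Y$. Classically \cite{Bil}, $\hat\pi-\pi=O_{\mathbb P}(n^{-1/2})$ and
\begin{equation}\label{clt}
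\sqrt n(\hat q-q)\overset{d}{\longrightarrow}\mathcal N(0,\Sigma),\qquad
\Sigma_{(i,j),(k,l)}=1_{\{i=k\}}\,\frac{Q_{ij}(1_{\{j=l\}}-Q_{il})}{\pi_i}.
\end{equation}
The range of $\Sigma$ lies in $\mathcal Z=\{\vect(H):H\one=0\}$. If $Q$ has positive entries and $\Lambda=\diag(\pi_i/Q_{ij})$, then
\begin{equation}\label{SL} \Sigma\Lambda h=h\qquad\text{for all }h\in\mathcal Z. \end{equation}

In that case, consider a $C^1$ model $\vartheta\mapsto q(\vartheta)$ with injective Jacobian $J$ at the true parameter, and put $\mathcal I=J^\top\Lambda J$. By Taylor's formula, the log-likelihood ratio of $\vartheta+h/\sqrt n$ to $\vartheta$, given $Y_1$, equals
\[ h^\top J^\top\Lambda\sqrt n(\hat q-q)-\tfrac12h^\top\mathcal Ih+o_{\mathbb P}(1). \]
The convolution theorem \cite[Chapter 8]{vdV} then says that the limit law of any regular estimator of $\vartheta$ is a convolution of $\mathcal N(0,\mathcal I^{-1})$ with some law, and likewise for linear functions of $\vartheta$. We call the corresponding covariance the \emph{information bound}.

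\subsection{A few zeros}
The user supplies a finite or infinite list of families $\{\mu_{s,\theta}:\theta\in\Theta_s\}$, $s=1,2,\dots$, of gap laws. We require the following.
\begin{itemize}
\item[(L)] Each $\Theta_s$ is a compact subset of $\mathbb R^{d_s}$ with $0\le d_s<z$. The map $\theta\mapsto\mu_{s,\theta}$ is injective. It extends near $\Theta_s$ to a $C^1$ map with injective differential, taking values in the sequences of $\ell^1(\mathbb N)$ with sum one.
\end{itemize}
For $F'\in\mathcal F$, define
\[ \rho_n(F',s)=\min\big\{\|\hat Q-G_{\mu_{s,\theta}}(A)\|: A\text{ stochastic},\ A|_{F'}=0,\ \theta\in\Theta_s\big\}, \]
where $\|\cdot\|$ is the Frobenius norm. Let $\hat s$ be the least $s\le n$ such that $\rho_n(F',s)\le n^{-1/3}$ for some $F'\in\mathcal F$. Let $\hat F$ be a set of largest cardinality with $\rho_n(\hat F,\hat s)\le n^{-1/3}$.

In the selected model, write $\vartheta=(\beta,\theta)$ and $q(\vartheta)=\vect G_{\mu_{\hat s,\theta}}(P_\beta)$. Let $\bar\vartheta$ attain $\rho_n(\hat F,\hat s)$, let $\bar J$ be the Jacobian at $\bar\vartheta$, and put $\hat\Lambda=\diag(\hat\pi_i/\hat Q_{ij})$. Our estimator is
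\begin{equation}\label{onestep}
\tilde\vartheta=(\tilde\beta,\tilde\theta)=\bar\vartheta+(\bar J^\top\hat\Lambda\bar J)^{-1}\bar J^\top\hat\Lambda\big(\hat q-q(\bar\vartheta)\big),\qquad \tilde p=p_0+\Phi\tilde\beta.
\end{equation}
Here and below, an estimator is given an arbitrary value when its formula is undefined. The next statement is our main result.

\begin{theorem}\label{main}
Assume {\rm(Z)} and {\rm(L)}. Let $\mu$ belong to the list, with $\mu(\{0,1\})<1$. Let $s_0$ be the index of the first family containing it, and write $\mu=\mu_{s_0,\theta}$. For almost every $P\in\mathcal P(F)$,
\[ \mathbb P(\hat F=F,\ \hat s=s_0)\longrightarrow1, \]
the Jacobian $J$ of the model $(F,s_0)$ at the true parameter $\vartheta$ is injective, and
\[ \sqrt n(\tilde\vartheta-\vartheta)\overset{d}{\longrightarrow}\mathcal N(0,\mathcal I^{-1}),\qquad
\sqrt n(\tilde p-p)\overset{d}{\longrightarrow}\mathcal N\big(0,(\Phi,0)\,\mathcal I^{-1}(\Phi,0)^\top\big). \]
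If $\theta$ is interior to $\Theta_{s_0}$, these covariances are the information bounds of the model in which $F$ and $s_0$ are known.
\end{theorem}

The condition $\mu(\{0,1\})<1$ only says that some steps of $X$ are missed. It makes all entries of $Q$ positive.

\subsection{Unrestricted gap laws}
We now return to the setting of \cite{BCER}: the set $S$ is known, $\mu$ is arbitrary and \eqref{com} holds. Let $\Delta(Q)=\id\otimes Q-Q^\top\otimes\id$, so that $\Delta(Q)\vect(A)$ is the vectorization of $[Q,A]=QA-AQ$. Put
\[ D=\Delta(Q)\Phi,\qquad \Gamma=\Delta(P)\Sigma\Delta(P)^\top. \]
Condition \eqref{com} says that $D$ is injective.

For any $\Omega$ such that $\Omega D$ is injective, \cite{BCER} considers the minimizer $\hat p_\Omega$ of $\|\Omega\Delta(\hat Q)a\|$ over $a\in\vect\mathcal A(S)$. Its limit covariance is
\[ V_\Omega=M_\Omega\Gamma M_\Omega^\top,\qquad M_\Omega=\Phi(D^\top\Omega^\top\Omega D)^{-1}D^\top\Omega^\top\Omega. \]
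Theorem 3.2 of that paper concerns $\hat p=\hat p_{\id}$. The weights proposed there involve the pseudo-inverse of the singular matrix $\Gamma$, which is a discontinuous function of $\Gamma$.

Let $\hat D$ and $\hat\Gamma$ be obtained by substituting $\hat Q$, $\hat\pi$ and $\hat p$ in $D$ and $\Gamma$. We set
\[ \hat K=(\hat\Gamma+n^{-1/8}\id)^{-1},\qquad \hat M=\Phi(\hat D^\top\hat K\hat D)^{-1}\hat D^\top\hat K,\qquad \check p=p_0-\hat M\Delta(\hat Q)p_0. \]

\begin{theorem}\label{free}
Under \eqref{com}, we have $\sqrt n(\check p-p)\overset{d}{\longrightarrow}\mathcal N(0,V)$, where
\[ V=\lim_{\gamma\downarrow0}\Phi\big(D^\top(\Gamma+\gamma\id)^{-1}D\big)^{-1}\Phi^\top, \]
and $V\preceq V_\Omega$ for every $\Omega$ as above. Suppose in addition that $P$ is invertible with support $S$, that $Q$ has distinct eigenvalues, and that $\mu$ charges $N$ consecutive integers. Then $V$ is the information bound for $p$ in a smooth submodel, so no regular estimator has a smaller limit covariance.
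\end{theorem}

\section{Examples}\label{sec:ex}

The examples below are consequences of Theorems \ref{ident} and \ref{main}. Condition \eqref{com} fails in each of them. One of the zeros is always on the diagonal.

\subsection*{Example 1: Standard gap laws}
The Poisson, geometric and binomial laws, with any number of trials, form a countable union of compact one-parameter families. Hence (L) holds with $z=2$. Two zeros suffice to estimate almost every $P$ and the gap law, for all $N\ge6$ if their positions are known and for all $N\ge12$ otherwise.

\subsection*{Example 2: Gaps with few values}
List the simplices of laws carried by the subsets of $\mathbb N$ with at most $z$ elements, placing each simplex after its faces. Then (L) holds, and $\mu$ is interior to the first simplex containing it. Thus $z$ zeros suffice to find the values taken by the gaps and to estimate their weights and $P$ efficiently. No upper bound on these values is needed. For $z=1$, a single zero determines almost every $P$, and the lag $l$, from $P^l$.

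\subsection*{Example 3: Continuous time}
Let $L$ be a Markov generator with largest exit rate $t$. The matrix $P=\id+L/t$ is stochastic and has a diagonal zero. Moreover $e^L=G_\mu(P)$, where $\mu$ is Poisson with mean $t$. Let $N\ge12$, apply Theorem \ref{ident} with $z=2$, and integrate over $t$. Among the generators with exactly one forbidden transition, almost every $L$ has the following property: no other generator with a forbidden transition, at any position, has exponential $e^L$.

\section{Conclusion}

Commutation needs about one zero for each eigenvalue of $P$. The relation $Q=G_\mu(P)$ needs only one zero for each dimension of the set of gap laws, and one more. This count is optimal, and it does not increase when the positions of the zeros are unknown.

Our proof is limited to matrices with at most $N/3$ zeros, or $N/6$ at unknown positions. We do not know whether the same threshold holds up to $N-2$ known zeros. The limit theorems are pointwise in $(P,\mu)$, and the first step of our main estimator is a nonconvex minimization. Uniform bounds and fast algorithms remain to be found.

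\section{Appendix}

\subsection{Technical lemmas}

Let $\mathbb D$ be the open unit disc. The first lemma passes from gap laws to eigenvalues.

\begin{lemma}\label{roots}
Let $\mathcal L\subset\ell^1(\mathbb N)$ be $\mathcal H^z$-null, and let $g_1,\dots,g_m$ be holomorphic on $\mathbb D$. Consider the points $x\in\mathbb D^m$ for which there is $\nu\in\mathcal L$ such that each $x_i$ is an isolated zero of $G_\nu-g_i$. They form an $\mathcal H^z$-null set.
\end{lemma}

\begin{proof}
Fix the multiplicities $m_i$ of the zeros, and let $h_{i,\nu}$ be the derivative of order $m_i-1$ of $G_\nu-g_i$. Let $(\nu^0,x^0)$ be a pair with these multiplicities, so that $x^0_i$ is a simple zero of $h_{i,\nu^0}$. By Cauchy's estimates, for $\nu,\nu'$ near $\nu^0$ and $y,y'$ near $x_i^0$,
\[ |h_{i,\nu}(y)-h_{i,\nu}(y')|\ge c|y-y'|,\qquad |h_{i,\nu}(y')-h_{i,\nu'}(y')|\le C\|\nu-\nu'\|_1 \]
with $c,C>0$. Among the nearby pairs $(\nu,x)$ with the same multiplicities, $x$ is therefore a Lipschitz function of $\nu$. By separability, our set is covered by countably many Lipschitz images of subsets of $\mathcal L$.
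\end{proof}

In the rest of this subsection we assume (Z) and fix $F'\in\mathcal F$. Let $r=|F\cup F'|\le N/3$. Let $\mathcal R$ and $\mathcal C$ be the sets of rows and of columns that meet $F\cup F'$. Each has at most $r$ elements.

For a complex matrix $P=U\diag(\lambda)U^{-1}$ with distinct eigenvalues, let $u_k$ be the columns of $U$, let $v_k^\top$ be the rows of $U^{-1}$, and let $\Pi_k=u_kv_k^\top$. We call such a matrix \emph{regular} if
\begin{itemize}
\item[(a)] all minors of $U$ and of $U^{-1}$ are nonzero;
\item[(b)] for all $I_0,I_1\subseteq\mathcal R\times\mathcal C$ with $|I_0|+|I_1|\le2r$, the following vectors of $\mathbb C^N$ are linearly independent:
\[ \big(u_k(i)v_k(j)\big)_k,\quad(i,j)\in I_0,\qquad\quad\big(\lambda_ku_k(i)v_k(j)\big)_k,\quad(i,j)\in I_1. \]
\end{itemize}

Every $P\in\mathcal P(F)$ satisfies $P^2>0$, because at most $|F|+1<N$ terms of $\sum_mP_{im}P_{mj}$ vanish. For such $P$ we take $\lambda_1=1$ and $u_1=\one$. The other eigenvalues lie in $\mathbb D$.

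\begin{lemma}\label{regular}
Almost every $P\in\mathcal P(F)$ is regular.
\end{lemma}

\begin{proof}
We first construct one complex regular matrix vanishing on $F$. Put $m=N-r\ge2r$. The map
\[ U\longmapsto\big(u_k|_{\mathcal R},\,v_k|_{\mathcal C}\big)_{k\le m} \]
on $GL_N(\mathbb C)$ has dense image. Indeed, let $U_1$ be an $N\times m$ matrix whose rows outside $\mathcal C$ have rank $m$. Such matrices are dense, since $N-|\mathcal C|\ge m$. The equation $V_1U_1=\id_m$ has a solution $V_1$ with arbitrarily prescribed columns in $\mathcal C$. Completing $U_1$ by a basis of $\ker V_1$ gives an invertible $U$, and $V_1$ consists of the first $m$ rows of $U^{-1}$.

The monomials $u(i)v(j)$ and $\lambda u(i)v(j)$ are linearly independent functions of $(\lambda,u,v)$. Any $b$ of them, evaluated at $b$ generic points, thus give an invertible matrix. Hence, for generic $U$, each condition in (b) is implied by the nonvanishing of a nonzero polynomial in $\lambda_1,\dots,\lambda_m$. Taking $I_0=F$, $I_1=\emptyset$ and permuting the columns of $U$, we also see that for generic $U$ all maximal minors of the $|F|\times N$ matrix
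\[ \Xi=\big(u_k(i)v_k(j)\big)_{(i,j)\in F,\ k\le N} \]
are nonzero. Fix $U$ with these properties and with (a).

The matrix $U\diag(\lambda)U^{-1}$ vanishes on $F$ exactly when $\lambda\in\ker\Xi$. This kernel projects onto the first $m$ coordinates, because the last $r$ columns of $\Xi$ have full rank. It lies in no hyperplane $\{\lambda_k=\lambda_l\}$, because a nonzero combination of the rows of $\Xi$ has fewer than $|F|\le N-2$ zero coordinates. A generic $\lambda\in\ker\Xi$ therefore gives a regular matrix.

In the complex space of matrices vanishing on $F$, the regular ones form a constructible set, which is nonempty and open in the usual topology. The Zariski closure $Z$ of its complement is thus a proper algebraic subset. It is invariant under nonzero scalar multiplication and diagonal conjugation.

If $Z\cap\mathcal P(F)$ had positive measure, then $Z$ would contain $\mathcal P(F)$. By the Perron--Frobenius theorem, each nonnegative matrix with zero set $F$ is diagonally conjugate to a multiple of an element of $\mathcal P(F)$. All these matrices would lie in $Z$. This is impossible, since they are Zariski dense.
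\end{proof}

The next lemma is the key step. Under a simultaneous conjugation of $P$ and a competitor $A$, the entries that must vanish can all be moved independently.

\begin{lemma}\label{onto}
Let $P\in\mathcal P(F)$ be regular. Let $A=\sum_k\alpha_k\Pi_k$ be a real matrix vanishing on $F'$, with $A\notin\spn(\id,P)$. Then the linear map
\[ \mathbb R^{N\times N}\to\mathbb R^F\times\mathbb R^{F'},\qquad\xi\longmapsto\big([\xi,P]|_F,\ [\xi,A]|_{F'}\big) \]
is onto. It remains onto when restricted to $\{\xi:\xi\one=0\}$.
\end{lemma}

\begin{proof}
Diagonal matrices are in the kernel, so the last claim follows from the first on replacing $\xi$ by $\xi-\diag(\xi\one)$.

Suppose that the map is not onto. Since $\tr(W[\xi,A])=\tr(\xi[A,W])$, there is a pair $(W,W')\ne(0,0)$ with $\supp(W^\top)\subseteq F'$, $\supp(W'^\top)\subseteq F$ and $[A,W]=[P,W']$. Put
\[ W''=AW-PW'=WA-W'P. \]
Let $\mathcal C_0\subseteq\mathcal C$ and $\mathcal R_0\subseteq\mathcal R$ index, respectively, the rows and the columns that meet $\supp(W)\cup\supp(W')$. The two expressions for $W''$ show that it is supported in $\mathcal C_0\times\mathcal R_0$.

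The set $\supp(W)\cup\supp(W')$ has at most $r$ elements. So it meets some row $j_0\in\mathcal C_0$ in a set of positions $T\subseteq\mathcal R_0$ with $|T||\mathcal C_0|\le r$. It also meets some column $i_0\in\mathcal R_0$ in a set of positions $T'\subseteq\mathcal C_0$ with $|T'||\mathcal R_0|\le r$. Let $w^\top,w'^\top,w''^\top$ be the rows $j_0$ of $W,W',W''$, and let $x,x',x''$ be their columns $i_0$. Then
\[ w^\top A=w'^\top P+w''^\top,\qquad Ax=Px'+x''. \]
Consequently, for every $k$,
\begin{equation}\label{two}
\alpha_k\,w^\top u_k=(\lambda_kw'+w'')^\top u_k,\qquad \alpha_k\,v_k^\top x=v_k^\top(\lambda_kx'+x'').
\end{equation}

If $w=0$, then $w'\ne0$. Multiplying the first identity by $v_k(j_0)$ then contradicts (b), with $I_0=\mathcal R_0\times\{j_0\}$ and $I_1=T\times\{j_0\}$. Hence $w\ne0$. In the same way, $x\ne0$.

Eliminating $\alpha_k$ from \eqref{two} gives, for every $k$,
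\[ \sum_{i,j}\Big(\lambda_k\,(w'x^\top-wx'^\top)_{ij}+(w''x^\top-wx''^\top)_{ij}\Big)u_k(i)v_k(j)=0. \]
The two coefficient matrices are supported in $I_1=T\times T'$ and in $I_0=(\mathcal R_0\times T')\cup(T\times\mathcal C_0)$, respectively. We have
\[ |I_0|+|I_1|=|\mathcal R_0||T'|+|T||\mathcal C_0|\le2r, \]
so both matrices vanish by (b). As $x\ne0$, it follows that $w'=cw$ and $w''=c'w$ for some real $c,c'$.

Let $B=A-cP-c'\id=\sum_kb_k\Pi_k$ and $\mathcal K=\{k:b_k\ne0\}$. The set $\mathcal K$ is nonempty by assumption. Since $w^\top B=0$, we have $w^\top u_k=0$ for all $k\in\mathcal K$. By (a), this forces $|\supp(w)|>|\mathcal K|$.

Let $i\in\supp(w)$. Then $(i,j_0)\in F'$, so $A_{ij_0}=0$. If $c\ne0$, then $w'(i)\ne0$, so $(i,j_0)\in F$ and $P_{ij_0}=0$. In all cases,
\[ 0=B_{ij_0}=\sum_{k\in\mathcal K}b_kv_k(j_0)\,u_k(i)\qquad\text{for all }i\in\supp(w)\setminus\{j_0\}. \]
There are at least $|\mathcal K|$ such indices $i$, and the coefficients $b_kv_k(j_0)$ are nonzero. This contradicts (a).
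\end{proof}

The regular matrices of $\mathcal P(F)$ are covered by countably many open balls of regular matrices, on each of which the $\lambda_k$ and $\Pi_k$ are analytic. To prove a statement for almost every $P$, it is enough to work in one such ball $\mathcal U$. Complex conjugation permutes the eigenvalues in the same way throughout $\mathcal U$. Hence
\[ \mathcal X=\Big\{\alpha\in\mathbb C^N:\alpha_1=1,\ \sum\nolimits_k\alpha_k\Pi_k\text{ is real}\Big\} \]
is a real affine space of dimension $N-1$ that does not depend on $P\in\mathcal U$. Recall that Suslin sets, the continuous images of Borel sets, are Lebesgue measurable.

\begin{lemma}\label{avoid}
{\rm(i)} The map $\lambda:\mathcal U\to\mathcal X$ is a submersion. For almost every $P\in\mathcal U$, the numbers $G_\mu(\lambda_k)$ are distinct, and $G_\mu'(\lambda_k)\ne0$ for $k\ge2$.

{\rm(ii)} Let $\mathcal B\subset\mathcal X\times\mathcal X$ be a Suslin set whose sections $\mathcal B(\ell)=\{\alpha:(\ell,\alpha)\in\mathcal B\}$ are all $\mathcal H^z$-null. For almost every $P\in\mathcal U$, every matrix $\sum_k\alpha_k\Pi_k(P)$ that vanishes on $F'$ and has $\alpha\in\mathcal B(\lambda(P))$ belongs to $\spn(\id,P)$.
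\end{lemma}

\begin{proof}
(i) Choose a row $a$ that does not meet $F$. If $h^\top\one=0$, then $e_ah^\top\in\Alin(S)$, and the derivative of $\lambda_k$ in this direction is $v_k(a)\,h^\top u_k$. By (a), these derivatives all vanish only for $h=0$. So $\lambda$ has rank $N-1$. In particular, it pulls null sets back to null sets.

As $G_\mu$ is not constant, $G_\mu(x_k)-G_\mu(x_l)$ and $G_\mu'(x_k)$ are nonzero holomorphic functions of $(x_2,\dots,x_N)\in\mathbb D^{N-1}$ for $k\ne l$. Since $\mathcal X$ is a real form of $\mathbb C^{N-1}$, their zero sets in $\mathcal X$ are null. Finally, $|G_\mu(\lambda_k)|<1=G_\mu(\lambda_1)$ for $k\ge2$.

(ii) The exceptional set is Suslin. By (i) and Fubini's theorem, it suffices to show that it is null in each fiber $\mathcal O=\{P\in\mathcal U:\lambda(P)=\ell\}$. Define
\[ \Psi:\mathcal O\times\mathcal X\to\mathbb R^{F'},\qquad\Psi(P,\alpha)=\Big(\sum\nolimits_k\alpha_k\Pi_k(P)\Big)\Big|_{F'}. \]
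Consider a zero $(P,\alpha)$ of $\Psi$ at which $A=\sum_k\alpha_k\Pi_k(P)$ is not in $\spn(\id,P)$. If $\xi\one=0$ and $[\xi,P]|_F=0$, then $[\xi,P]$ is tangent to $\mathcal O$. The derivative of $\Psi(\cdot,\alpha)$ in this direction is $[\xi,A]|_{F'}$. By Lemma \ref{onto}, $\Psi(\cdot,\alpha)$ is a submersion at $P$.

The implicit function theorem now gives local coordinates $(y,y')$ on $\mathcal O$, with $y\in\mathbb R^{F'}$, in which the nearby zeros of $\Psi$ are described by $y=\phi(y',\alpha)$ for a smooth map $\phi$. Since $|F'|\ge z$, for each $y'$ the image of $\mathcal B(\ell)$ under $\phi(y',\cdot)$ is Lebesgue null in $\mathbb R^{F'}$. By Fubini's theorem, the nearby zeros with $\alpha\in\mathcal B(\ell)$ project to a null subset of $\mathcal O$. Countably many such neighborhoods cover all the zeros under consideration.
\end{proof}

\subsection{Proofs}

We use the fact that $(A,\nu)\mapsto G_\nu(A)$ is smooth for $\nu\in\ell^1(\mathbb N)$ and $A$ near $P$ with $A\one=\one$. Indeed, $A^l=\Pi_1(A)+(A-\Pi_1(A))^l$ for $l\ge1$, where $\Pi_1(A)$ is the spectral projector of the simple eigenvalue $1$. The powers $A^l$ are thus uniformly bounded on a complex neighborhood of $P$ in $\{A\one=\one\}$. By Cauchy's estimates, so are their derivatives of each order. No moment condition on the gaps is needed.

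\medskip\noindent\textbf{Proof of Theorem \ref{ident}.}
Since $\mathcal F$ is finite, we may fix $F'$. We may also enlarge $\mathcal M$ to a Borel $\mathcal H^z$-null set. For $\ell\in\lambda(\mathcal U)$, let $\mathcal B(\ell)$ be the set of $\alpha\in\mathcal X$ such that each $\alpha_k$ lies in $\mathbb D$ or is a root of unity, and such that for some $\nu\in\mathcal M\setminus\{\delta_0\}$,
\[ G_\nu(\alpha_k)=G_\mu(\ell_k),\qquad k=1,\dots,N. \]
These are the sections of a Suslin set. There are countably many choices for the coordinates that are roots of unity. Lemma \ref{roots} applies to the other coordinates, with constant functions $g_k$. Hence each $\mathcal B(\ell)$ is $\mathcal H^z$-null.

Take $P$ outside the exceptional sets of Lemma \ref{avoid}, and let $(A,\nu)$ be as in the theorem. The matrix $Q$ has distinct eigenvalues and commutes with $A$. So $\nu\ne\delta_0$ and $A=\sum_k\alpha_k\Pi_k$ with $\alpha\in\mathcal X$. An eigenvalue of a stochastic matrix lies in $\mathbb D$ or is a root of unity, so $\alpha\in\mathcal B(\lambda(P))$. Lemma \ref{avoid} gives $A=aP+b\id$, with $a+b=1$.

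The off-diagonal entries show that $a\ge0$. A diagonal zero of $P$ gives $b\ge0$, and a diagonal zero of $A$ gives $b\le0$. Thus $A=P$.

If $\nu\ne\mu$, then $\lambda_2,\dots,\lambda_N$ are isolated zeros of $G_\nu-G_\mu$. By Lemma \ref{roots}, $\lambda(P)$ then lies in a fixed $\mathcal H^z$-null set. This set is Lebesgue null in $\mathcal X$, since $z\le N-1$. By Lemma \ref{avoid}(i), only a null set of matrices $P$ is concerned.\qed

\medskip\noindent\textbf{Proof of Proposition \ref{sharp}.}
Take $F'=F$, and let $P^*$ be a regular matrix with the properties in Lemma \ref{avoid}(i). We identify matrices with their vectorizations. Let $\mathcal D$ be the $(N-1)$-dimensional space of signed measures on $\{0,\dots,N-1\}$ with total mass zero. Consider
\[ \psi(A,\sigma)=G_{\mu+\sigma}(A),\qquad(A,\sigma)\in\mathcal P(F)\times\mathcal D, \]
near $(P^*,0)$, where $\mu+\sigma$ is still a probability law.

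The differential of $G_\mu$ at $P^*$ multiplies the coordinate $v_k^\top Hu_l$ of $H\in\mathcal Z$, $l\ge2$, by the divided difference of $G_\mu$ at $\lambda_k,\lambda_l$. These factors are nonzero. The differential is therefore an automorphism of $\mathcal Z$, and it preserves $\mathcal Z_0=\mathcal Z\cap\mathbb R[P^*]$. The derivatives of $\psi$ in $\sigma$ fill $\mathcal Z_0$.

By (b), restriction to $F$ maps $\mathbb R[P^*]$ onto $\mathbb R^F$. Subtracting multiples of $P^*$, we see that it also maps $\mathcal Z_0$ onto $\mathbb R^F$. Hence $\Alin(S)+\mathcal Z_0=\mathcal Z$. It follows that near $(P^*,0)$, the map $\psi$ is a submersion into the matrices with unit row sums, and its derivatives in $A$ span a subspace of codimension $z$.

The fiber through $(P^*,0)$ has dimension $N-1-z>0$. Choose another nearby point $(A^*,\sigma^*)$ on it. Then $A^*\ne P^*$, since $\id,P^*,\dots,(P^*)^{N-1}$ are linearly independent. There is a $z$-dimensional subspace $\mathcal D_0\subset\mathcal D$ such that the restriction of $\psi$ to $\mathcal P(F)\times(\sigma^*+\mathcal D_0)$ is a local diffeomorphism at $(A^*,\sigma^*)$.

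Let $\mathcal M$ be a small ball about $\mu+\sigma^*$ in $\mu+\sigma^*+\mathcal D_0$. For every $P$ close enough to $P^*$, we get $G_\mu(P)=G_\nu(A)$ with $\nu\in\mathcal M$ and $A$ close to $A^*$. In particular $A\ne P$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
We first show that $J$ is injective for almost every $P$. Let $\mathcal T\subset\ell^1(\mathbb N)$ be the range of the differential of $\mu_{s_0,\cdot}$ at $\theta$. It has dimension less than $z$.

Suppose that the derivative of $G_\nu(A)$ at $(P,\mu)$ vanishes in a direction $(H,\sigma)\in\Alin(S)\times\mathcal T$. Differentiating $[G_\nu(A),A]=0$ gives $[Q,H]=0$. For $P$ as in Lemma \ref{avoid}(i), we obtain $H=\sum_k\eta_k\Pi_k$ with $\eta_1=0$, and then
\[ \eta_k=-G_\sigma(\lambda_k)/G_\mu'(\lambda_k),\qquad k\ge2. \]
As $\sigma$ ranges over $\mathcal T$, the vectors $\lambda+\eta$ given by this formula fill an affine space that depends only on $\lambda$ and has dimension less than $z$. Apply Lemma \ref{avoid}(ii) to these spaces, with $F'=F$. For almost every $P$ it gives $P+H=aP+b\id$. The diagonal zero yields $b=0$ and the row sums yield $a=1$. So $H=0$, and $G_\sigma$ vanishes at $\lambda_2,\dots,\lambda_N$. Lemma \ref{roots} with $\mathcal L=\mathcal T$, together with Lemma \ref{avoid}(i), shows that this forces $\sigma=0$ for almost every $P$. By (L), $J$ is injective.

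By (L) again, the union of the listed families is $\mathcal H^z$-null. We may thus assume that $P$ satisfies the conclusion of Theorem \ref{ident} for this union. Consider the finitely many pairs $(F',s)$ with $s<s_0$, or with $s=s_0$ and $F'\not\subseteq F$. For each of them, the matrices $G_{\mu_{s,\theta'}}(A)$ in the definition of $\rho_n(F',s)$ form a compact set that does not contain $Q$. Hence $\rho_n(F',s)$ has a positive limit in probability. On the other hand,
\[ \rho_n(F,s_0)\le\|\hat Q-Q\|=O_{\mathbb P}(n^{-1/2}). \]
Therefore $(\hat F,\hat s)=(F,s_0)$ with probability tending to one. We work on this event.

We have $\|q(\bar\vartheta)-q\|\le2\|\hat q-q\|$, and $\vartheta$ is the only point of the compact parameter set that is mapped to $q$. So $\bar\vartheta$ is consistent. Since $J$ is injective, $\bar\vartheta-\vartheta=O_{\mathbb P}(n^{-1/2})$, and
\[ q(\bar\vartheta)=q+J(\bar\vartheta-\vartheta)+o_{\mathbb P}(n^{-1/2}). \]
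As $P^2>0$ and $\mu(\{0,1\})<1$, we have $Q>0$. Thus $\hat\Lambda\to\Lambda$ and $\bar J\to J$ in probability. Substituting in \eqref{onestep} gives
\[ \tilde\vartheta-\vartheta=\mathcal I^{-1}J^\top\Lambda(\hat q-q)+o_{\mathbb P}(n^{-1/2}). \]
The columns of $J$ lie in $\mathcal Z$, so $J^\top\Lambda\Sigma\Lambda J=\mathcal I$ by \eqref{SL}. The theorem follows from \eqref{clt}.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{free}.}
Put $K_\gamma=(\Gamma+\gamma\id)^{-1}$ and $M_\gamma=\Phi(D^\top K_\gamma D)^{-1}D^\top K_\gamma$. If $MD=\Phi$, then $(M-M_\gamma)K_\gamma^{-1}M_\gamma^\top=0$. This gives the Gauss--Markov inequality
\begin{equation}\label{GM}
M(\Gamma+\gamma\id)M^\top\succeq M_\gamma(\Gamma+\gamma\id)M_\gamma^\top=\Phi(D^\top K_\gamma D)^{-1}\Phi^\top.
\end{equation}
Let $M_0$ minimize the nonnegative quadratic function $\tr(M\Gamma M^\top)$ on the affine space $\{M:MD=\Phi\}$. Taking traces in \eqref{GM} with $M=M_0$ gives $\|M_\gamma\|\le\|M_0\|$. Being bounded and rational in $\gamma$, the matrix $M_\gamma$ has a limit $M_*$ as $\gamma\downarrow0$. Passing to the limit in \eqref{GM}, we find
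\begin{equation}\label{min}
M_*D=\Phi,\qquad V=M_*\Gamma M_*^\top\preceq M\Gamma M^\top\quad\text{whenever }MD=\Phi.
\end{equation}
In particular $V\preceq V_\Omega$.

Now let $\gamma=n^{-1/8}$. By \eqref{clt} and the $\sqrt n$-consistency of $\hat p$ \cite[Theorem 3.2]{BCER}, both $\hat D-D$ and $\hat\Gamma-\Gamma$ are $O_{\mathbb P}(n^{-1/2})$. The operator norms of $\hat K$ and $K_\gamma$ are at most $1/\gamma$, so $\hat K-K_\gamma=O_{\mathbb P}(n^{-1/2}\gamma^{-2})$. The matrices $(D^\top K_\gamma D)^{-1}$ are bounded for $\gamma\le1$. It follows that
\[ \hat M-M_\gamma=O_{\mathbb P}(n^{-1/2}\gamma^{-3})=o_{\mathbb P}(1), \]
so $\hat M\to M_*$ in probability. Using $\hat M\hat D=\Phi$ and $\Delta(\hat Q)p=-\Delta(P)(\hat q-q)$, we get
\[ \check p-p=\hat M\Delta(P)(\hat q-q). \]
With \eqref{clt}, this proves the limit law.

Under the additional hypotheses, the powers of $P$ indexed by the $N$ consecutive integers form a basis of $\Com(P)$. This space contains the positive matrix $\lim_lP^l$, so each entry is positive in one of these powers. Hence $Q>0$.

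Consider the submodel $G_{\mu+\sigma}(P_\beta)$, where $\sigma$ is a small signed measure of mass zero on these integers. Let $J=(J_1,J_2)$ be its Jacobian in $(\beta,\sigma)$. Differentiating the commutation relation gives $\Delta(P)J_1=D$. The matrix $J_2$ is injective with range $\mathcal Z\cap\ker\Delta(P)$. Thus $J$ is injective.

Put $C=(\Phi,0)\mathcal I^{-1}J^\top\Lambda$. Then $CJ=(\Phi,0)$, and by \eqref{SL} the information bound for $p$ is $C\Sigma C^\top$. Since $C$ vanishes on $\mathcal Z\cap\ker\Delta(P)$, it agrees on $\mathcal Z$ with $M\Delta(P)$ for some matrix $M$. We have $MD=CJ_1=\Phi$, so \eqref{min} gives $C\Sigma C^\top=M\Gamma M^\top\succeq V$.

Conversely, $C_*=M_*\Delta(P)$ also satisfies $C_*J=(\Phi,0)$. By \eqref{SL}, $(C_*-C)\Sigma C^\top=0$, so $V=C_*\Sigma C_*^\top\succeq C\Sigma C^\top$. The two covariances are therefore equal.\qed

\begin{thebibliography}{99}

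\bibitem{AP} D. Aurouet and V. Patilea. Discrete-time Markov chains with random observation times. arXiv:2505.12971, 2025.

\bibitem{BCER} F. Barsotti, Y. de Castro, T. Espinasse and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. \emph{Statist. Probab. Lett.} 94 (2014), 98--105.

\bibitem{BPR} F. Barsotti, A. Philippe and P. Rochet. Hypothesis testing for Markovian models with random time observations. \emph{J. Statist. Plann. Inference} 173 (2016). arXiv:1505.06101.

\bibitem{Bil} P. Billingsley. Statistical methods in Markov chains. \emph{Ann. Math. Statist.} 32 (1961), 12--40.

\bibitem{Ble} J. R. Blevins. Identifying restrictions for finite parameter continuous time models with discrete time data. \emph{Econometric Theory} 33 (2017), 739--754.

\bibitem{CF} M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16 (2000), 797--834.

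\bibitem{Cha} G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34 (1987), 305--334.

\bibitem{CER} Y. De Castro, T. Espinasse and P. Rochet. Reconstructing undirected graphs from eigenspaces. \emph{J. Mach. Learn. Res.} 18 (2017). arXiv:1603.08113.

\bibitem{Phi} P. C. B. Phillips. The problem of identification in finite parameter continuous time models. \emph{J. Econometrics} 1 (1973), 351--362.

\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli. Embedology. \emph{J. Stat. Phys.} 65 (1991), 579--616.

\bibitem{SMMR} S. Segarra, A. G. Marques, G. Mateos and A. Ribeiro. Network topology inference from spectral templates. \emph{IEEE Trans. Signal Inform. Process. Netw.} 3 (2017), 467--483.

\bibitem{SBSMM} R. Shafipour, A. Buciulea, S. Segarra, A. G. Marques and G. Mateos. Directed graph topology inference via graph filter identification. arXiv:2606.27455, 2026.

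\bibitem{Son} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
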